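# A Short Proof of the ε-Nash Theorem for a Class of Hybrid LQG Mean Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the ε-Nash theorem of Firoozi, Pakniyat and Caines for a linear quadratic Gaussian game with a switching major agent and two stopping subpopulations of minor agents. The mean field consistency equations are assumed solvable along a schedule of events, and both subpopulations grow without bound. The finite population problem of a deviating agent is then a control problem of fixed dimension, whose data are polynomials in three small parameters. Its gain from changing its continuous control is a smooth function of these parameters and vanishes at the origin. This yields the ε-Nash property with $\epsilon=O(1/N_a+1/N_b+|N_a/N-\pi_a|^2)$. In the infinite population, a sign condition makes each event time optimal among the stopping times that preserve the order of events. For the major agent this condition follows from the original one. For the minor agents the original condition cannot hold as printed, and a corrected one, which restricts the noise, is used.

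## 1. Introduction

Mean field game (MFG) theory, initiated in [2, 3], constructs approximate equilibria of large games from their infinite population limits. Linear quadratic Gaussian (LQG) games with a major agent were introduced by Huang [4], who extended each agent's state by the mean field. A convex analysis derivation of the same strategies appears in [5].

Firoozi, Pakniyat and Caines [1] allow the major agent to switch dynamics and the minor agents to stop. Their main theorem [1, Section 4.4] asserts that there are unique state-invariant optimal event times, that the associated Riccati feedback laws form an infinite population Nash equilibrium, and that these laws are ε-Nash in large finite populations.

The proof in [1] has two ingredients. Best responses come from the Stochastic Hybrid Minimum Principle [6, 7]. The ε-Nash property comes from the comparison method of [4], in which the finite and limiting systems are driven by the same deviation and the differences between their states and costs are estimated. These estimates must be uniform over the relevant deviations, which calls for an a priori bound on them. A recent complete instance of the method, for a different information structure, is [8, Theorem 5.1].

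Another line of work solves the finite population problem itself. Huang and Zhou [9], and Ma and Huang [10] in the presence of a major agent, reduce large Riccati systems by symmetry and pass to the limit in the resulting differential equations. For games without a major agent, Huang and Yang [11] obtain an $O(1/N)$-Nash equilibrium by rescaling a high-dimensional best response problem. Liu [12] bounds an exact expression for the deviation gain, built from an $N$-dimensional Riccati equation. Reduction to subpopulation averages is also familiar from team theory [13].

The present proof is closest to [11, 12], but it reduces the state before writing any Riccati equation. Its features are as follows.

- The only tools are Itô's formula and the smooth dependence of differential equations on parameters. No minimum principle is used.
- No trajectories of the finite and limiting games are compared, and no a priori bound on deviations is needed.
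- One argument covers the major agent, the minor agents and every discrete state.
- The Nash and ε-Nash properties for continuous controls need no sign condition. The population error improves from order $N^{-1/2}$ to order $1/N_a+1/N_b$.

Completion of squares is classical [14, Chapter 6]. Our treatment of event times is a controlled version of the infinitesimal look-ahead argument of optimal stopping [15].

One hypothesis of [1] needs correction. Its strict matrix inequalities for stopping are never satisfied by a minor agent's extended system. We do not exploit this fact. We prove the two equilibrium assertions without those inequalities, and the assertion about times under a satisfiable replacement. As in [1], the order of events is fixed, and the finite population inequality concerns deviations in the continuous control.

Section 2 treats a single agent, Section 3 describes the game, and Section 4 states the main theorem. Section 5 compares the sign conditions and gives an example. Section 6 concludes, and the two appendices contain the proofs.

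## 2. Optimal Controls and Event Times for Single-Agent Hybrid LQG Systems

Write $\|x\|_S^2=x^\top Sx$ for any symmetric $S$. Let $w$ be a Wiener process with respect to a filtration $\{\mathcal F_t\}$. Let $\mathcal U$ be the set of progressively measurable controls with $\mathbb E\int_0^T|u|^2dt<\infty$.

Given times $0=t_0<t_1<\dots<t_{L+1}=T$ and a square-integrable $\mathcal F_0$-measurable initial state, consider

$$
dx=(A^jx+B^ju)\,dt+D^jdw\quad\text{on }[t_j,t_{j+1}),\qquad x(t_j)=\Psi^jx(t_j-).
\tag{1}
$$

The cost from $t_j$ onward is

$$
J^j(u)=\tfrac12\mathbb E\Big[\int_{t_j}^T\big(\|x\|_P^2+\|u\|_R^2\big)dt+\sum_{l=j+1}^{L+1}\|x(t_l-)\|^2_{C^l(t_l)}\Big].
\tag{2}
$$

An omitted superscript refers to the current mode. All coefficients are deterministic. The matrices $A,B,P,R,R^{-1}$ are bounded and measurable, $R>0$, and $D$ is square integrable. The weights $P$ and $C^l$ are symmetric and may be indefinite. Dimensions may change with the mode, and stopping is a switch to a mode of dimension zero.

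Define

$$
\mathcal R^j(S)=\dot S+SA^j+(A^j)^\top S+P^j-SB^j(R^j)^{-1}(B^j)^\top S .
$$

The hybrid Riccati equation is

$$
\mathcal R^j(\Pi^j)=0,\qquad \Pi^L(T)=C^{L+1}(T),\qquad
\Pi^{j-1}(t_j)=(\Psi^j)^\top\Pi^j(t_j)\Psi^j+C^j(t_j).
\tag{3}
$$

**Lemma 1 (Fixed Event Times).** *Suppose that (3) has a symmetric solution. Then, for every $u\in\mathcal U$,*

$$
2J^j(u)=\mathbb E\|x(t_j)\|^2_{\Pi^j(t_j)}+\int_{t_j}^T\operatorname{tr}(D^\top\Pi D)\,dt+\mathbb E\int_{t_j}^T\|u+R^{-1}B^\top\Pi x\|_R^2\,dt .
\tag{4}
$$

*Hence $u^\circ=-R^{-1}B^\top\Pi x$ is the unique optimal control from $t_j$ onward.*

*Proof.* See Appendix A.

Now fix $1\le j\le L$ and replace $t_j$ by a stopping time $\tau$ with values in $[t_{j-1},t_{j+1}]$. The other times and the order of events are unchanged. Denote the resulting costs by $J^l(u,\tau)$, $l<j$.

For this problem, the coefficients of modes $j-1$ and $j$, and the solution $\Pi^j$, are taken to be defined on all of $[t_{j-1},t_{j+1}]$, with $C^j$ Lipschitz. Such a continuation is also implicit in the two-sided conditions of [1]. Put

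$$
Z^j=(\Psi^j)^\top\Pi^j\Psi^j+C^j,\qquad
\mathcal H^j=\mathcal R^{j-1}(Z^j),\qquad
h^j=\operatorname{tr}\big((D^{j-1})^\top C^jD^{j-1}\big).
$$

**Condition $(S_j)$.** On $[t_{j-1},t_{j+1}]$ one has $D^j=\Psi^jD^{j-1}$ and

$$
(t-t_j)\mathcal H^j(t)\ge0,\qquad (t-t_j)h^j(t)\ge0,\qquad \mathcal H^j(t)=0\iff t=t_j .
$$

**Lemma 2 (State-Invariant Event Times).** *Suppose that (3) has a symmetric solution and $(S_j)$ holds. Start the system at $t_l$, $l<j$, from any square-integrable $\mathcal F_{t_l}$-measurable state. Then*

$$
J^l(u,\tau)\ge J^l(u^\circ,t_j)
$$

*for all $u\in\mathcal U$ and all stopping times $\tau\in[t_{j-1},t_{j+1}]$. If $l=j-1$ and the starting state has a density, equality implies $\tau=t_j$ almost surely. In particular, $t_j$ is the only time in this interval that is optimal for every starting state.*

*Proof.* See Appendix A.

## 3. Major-Minor Hybrid LQG Mean Field Games

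### 3.1 Agents and Discrete States

Agent $0$ is the major agent. The $N$ minor agents form two subpopulations $\mathcal I_a,\mathcal I_b$ of sizes $N_a,N_b$.

A discrete state $Q_j$ records the major agent's mode, 1 or 2, and the set $\mathcal K_j\subseteq\{a,b\}$ of types still present. In $Q_0$ the mode is 1 and both types are present. Each event either changes the mode to 2 or removes one type.

A *schedule* is such a sequence $Q_0,\dots,Q_L$, $L\le3$, together with times $0<t_1<\dots<t_L<T$. We write $s_k$ for the time at which type $k$ leaves, with $s_k=T$ if it stays to the end.

### 3.2 Dynamics and Costs: Finite Population

In the discrete state $Q_j$, set

$$
x^{(N_k)}=\frac1{N_k}\sum_{i\in\mathcal I_k}x_i,\qquad
x^{(N_t)}=\sum_{k\in\mathcal K_j}\pi_k^{N,j}x^{(N_k)} .
$$

Here $\pi_k^{N,j}=N_k/N$ if both types are present, and $\pi_k^{N,j}=1$ if type $k$ is alone. An empty sum is zero. The states lie in $\mathbb R^n$ and satisfy

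$$
\begin{aligned}
dx_0&=(A_0x_0+B_0u_0+F_0x^{(N_t)})\,dt+D_0dw_0,\\
dx_i&=(A_kx_i+B_ku_i+G_kx_0+F_kx^{(N_t)})\,dt+D_kdw_i,\qquad i\in\mathcal I_k,\ t<s_k .
\end{aligned}
\tag{5}
$$

The major agent's matrices are those of its current mode. Define

$$
r_0=x_0-H_0x^{(N_t)},\qquad r_i=x_i-H_1^kx_0-H_2^kx^{(N_t)},
$$

and let $\hat z_0=(x_0,(x^{(N_k)})_{k\in\mathcal K_j})$ and $\hat z_i=(x_i,\hat z_0)$. By the cost at $Q_j$ we mean the cost from entry into $Q_j$ onward:

$$
\begin{aligned}
J_0^{j,N}&=\tfrac12\mathbb E\Big[\|x_0(T)\|^2_{\bar P_0}+\int_{t_j}^T\big(\|r_0\|^2_{P_0}+\|u_0\|^2_{R_0}\big)dt+\sum_{t_j<t_l<T}\|\hat z_0(t_l-)\|^2_{\mathbb C_0^l}\Big],\\
J_i^{j,N}&=\tfrac12\mathbb E\Big[\|r_i(s_k-)\|^2_{\bar P_k}+\int_{t_j}^{s_k}\big(\|r_i\|^2_{P_k}+\|u_i\|^2_{R_k}\big)dt+\sum_{t_j<t_l<s_k}\|\hat z_i(t_l-)\|^2_{\mathbb C_k^l}\Big].
\end{aligned}
\tag{6}
$$

The case $j=0$ is the whole game.

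The event weights $\mathbb C_0^l,\mathbb C_k^l$ are arbitrary symmetric matrices. This includes zero weights and the possibly indefinite weights of [1]. In [1] they are displayed only in the limiting costs. We charge them in both games, so that the limiting cost is the limit of the finite one.

**Assumption 1.** The coefficients are deterministic and measurable in time. The diffusion matrices are square integrable, and the others are bounded. The weights are symmetric, and $R_0$ (in each mode), $R_a$ and $R_b$ are continuous and positive definite.

**Assumption 2.** The $w_i$ are independent standard Wiener processes. The initial states are independent of them and are i.i.d., with mean zero and finite covariance $\Lambda$.

**Assumption 3.** As $N\to\infty$, both $N_a$ and $N_b$ tend to infinity, and $N_k/N\to\pi_k$.

The growth of both subpopulations is part of the definition of the mean field in [1], and is automatic if $0<\pi_a<1$. If types are sampled independently of the initial states and noises, we condition on them.

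From now on, $\mathcal U$ refers to the filtration generated by all initial states and noises. It therefore includes the full-information linear feedback deviations of [1].

## 4. Hybrid Mean Field Game Approach

### 4.1 Mean Field

Let $\pi^j$ be the row vector of the limits of $\pi_k^{N,j}$, $k\in\mathcal K_j$. The mean field $\bar x=(\bar x_k)_{k\in\mathcal K_j}$ is generated by

$$
d\bar x_k=(\bar A_k\bar x+\bar G_kx_0)\,dt,\qquad \bar x(0)=0 .
\tag{7}
$$

Write $\bar A,\bar G$ for the stacked coefficients. In the finite game, agents compute $\bar x$ from (7) and the observed path of $x_0$.

### 4.2 Major and Minor Agents: Infinite Population

The extended states are $z_0=(x_0,\bar x)$ and $z_i=(x_i,z_0)$. Replacing $x^{(N_k)}$ by $\bar x_k$ and $\pi^{N,j}$ by $\pi^j$ in (5)–(6) gives each agent an *extended problem* of the form (1)–(2). For the major agent,

$$
\mathbb A_0=\begin{bmatrix}A_0&\pi^j\otimes F_0\\ \bar G&\bar A\end{bmatrix},\qquad
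\mathbb B_0=\begin{bmatrix}B_0\\0\end{bmatrix},\qquad
\mathbb D_0=\begin{bmatrix}D_0\\0\end{bmatrix}.
$$

Let $\Pi_0$ denote the solution of its Riccati equation (3). For a minor agent of type $k$,

$$
\mathbb A_k=\begin{bmatrix}A_k&[\,G_k,\ \pi^j\otimes F_k\,]\\0&\mathbb A_0-\mathbb B_0R_0^{-1}\mathbb B_0^\top\Pi_0\end{bmatrix},\qquad
\mathbb B_k=\begin{bmatrix}B_k\\0\end{bmatrix},\qquad
\mathbb D_k=\begin{bmatrix}D_k&0\\0&\mathbb D_0\end{bmatrix}.
$$

Put $E_0=[I,-\pi^j\otimes H_0]$ and $E_k=[I,-H_1^k,-\pi^j\otimes H_2^k]$. The running weights are $E_0^\top P_0E_0$ and $E_k^\top P_kE_k$. The terminal weights are $\operatorname{diag}(\bar P_0,0)$ and $E_k^\top\bar P_kE_k$, and the event weights are those in (6).

The jump map is the identity at the major agent's switch. When type $k$ leaves, it deletes $\bar x_k$, and for an agent of that type it deletes the whole state.

### 4.3 Consistency Equations and ε-Nash Equilibrium

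Let $\Pi_k$ solve (3) for type $k$, and partition it according to $(x_i,x_0,\bar x)$. The control laws are

$$
u_0^\circ=-R_0^{-1}\mathbb B_0^\top\Pi_0z_0,\qquad
u_i^\circ=-R_k^{-1}\mathbb B_k^\top\Pi_kz_i\quad(i\in\mathcal I_k).
\tag{8}
$$

With $M_k=B_kR_k^{-1}B_k^\top$ and $\mathbf e_k\bar x=\bar x_k$, the consistency equations of [1] are

$$
\bar A_k=(A_k-M_k\Pi_{k,11})\mathbf e_k+\pi^j\otimes F_k-M_k\Pi_{k,13},\qquad
\bar G_k=G_k-M_k\Pi_{k,12}.
\tag{9}
$$

**Assumption 4.** Along the schedule, equations (9) and the Riccati equations (3) of the extended problems have a joint solution, with $\Pi_0,\Pi_a,\Pi_b$ symmetric.

**Theorem 3 (ε-Nash Equilibrium).** *Let Assumptions 1–4 hold for a schedule.*

*(i) The laws (8) form an infinite population Nash equilibrium along the schedule. That is, each is the unique optimal control of its extended problem, and when all agents use them,*

$$
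\sup_{t<s_k}\mathbb E|x^{(N_k)}(t)-\bar x_k(t)|^2\to0\qquad(k=a,b).
$$

*(ii) There are constants $c,N_0$ such that, for all $N\ge N_0$, every $Q_j$ and every agent $i$ present in $Q_j$,*

$$
0\le J_i^{j,N}(u_i^\circ,u_{-i}^\circ)-\inf_{u_i}J_i^{j,N}(u_i,u_{-i}^\circ)
\le c\Big(\frac1{N_a}+\frac1{N_b}+\Big|\frac{N_a}N-\pi_a\Big|^2\Big).
\tag{10}
$$

*The infimum is over all $u_i\in\mathcal U$ that agree with $u_i^\circ$ before $t_j$. Hence, for each $\epsilon>0$, the laws (8) are an ε-Nash equilibrium for all large $N$.*

*(iii) Suppose also that $(S_j)$ holds for the extended problem of the agent or type responsible for the $j$-th event. In that problem, $(u_i^\circ,t_j)$ is optimal among all controls in $\mathcal U$ and all stopping times in $[t_{j-1},t_{j+1}]$. Moreover, $t_j$ is the unique state-invariant optimal time in the sense of Lemma 2.*

*Proof.* See Appendix B.

## 5. The Sign Conditions and an Example

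This section is not used in the proofs. The theorem of [1] assumes that a matrix $H^\Delta$, given in [1, (11) and (15)], is negative definite before $t_j$, zero at $t_j$, and positive definite afterwards. That assumption identifies $t_j$ at once as the unique zero of $H^\Delta$, so the substantive question is whether this zero is optimal. Substituting $\mathcal R^j(\Pi^j)=0$ into the definition of $\mathcal H^j$ gives

$$
\mathcal H^j=H^\Delta+2\dot C^j .
$$

**Switching.** At the major agent's switch, [1] has $\Psi^j=I$, $C^j=0$ and equal diffusion matrices in the two modes. Thus $\mathcal H^j=H^\Delta$ and $h^j=0$, and the hypotheses of [1] imply $(S_j)$.

**Stopping.** Here $Z^j=C^j=E_k^\top\bar P_kE_k$. At any time $t$ there is a nonzero $v=(0,x_0,\bar x)$ with $E_k(t)v=0$, since this imposes $n$ equations on at least $2n$ unknowns. Then $C^jv=0$ and $v^\top\dot C^jv=0$, so $v^\top H^\Delta v=0$. The strict inequalities of [1] therefore never hold for a minor agent, and replacing them excludes no game covered by that theorem.

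Condition $(S_j)$ relaxes them to semidefinite inequalities, changes the sign of $\dot C^j$, and adds the condition on $h^j$. When $\bar P_k\ge0$, the last condition requires $\bar P_kE_k\mathbb D_k=0$ on $[t_{j-1},t_j)$, which is a real restriction on the noise. The following example shows that $(S_j)$ is satisfiable and that neither of the last two changes can be omitted.

**Example.** Take scalar agents and $T=4$. Let type $a$ stop at time 1, type $b$ stop at time 2, and the major agent switch at time 3. Set all the coefficients $A,F,G,H$ and all event weights in (5)–(6) to zero. Let $B=R=\bar P=1$ for every agent, $D_0=1$ and $D_a=D_b=0$. Finally let $P_a=t$ and $P_b=t/2$, and let $P_0=t$ in mode 1 and $P_0=3$ in mode 2.

The Riccati equations reduce to scalar ones with nonnegative weights, so Assumption 4 holds. Every $h^j$ vanishes, and

$$
\mathcal H^1=\operatorname{diag}(t-1,0,0,0),\qquad
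\mathcal H^2=\operatorname{diag}(t/2-1,0,0),\qquad
\mathcal H^3=t-3 .
$$

Thus $(S_1)$, $(S_2)$ and $(S_3)$ hold.

In both of the following variants, the first event has $H^\Delta=\operatorname{diag}(t-1,0,0,0)$, yet stopping at time 1 is not optimal.

- Take $D_a=1$ and zero initial states. Stopping immediately costs nothing. By (4), stopping at time 1 costs at least $\frac12\int_0^1\Pi_{a,11}\,dt>0$.
- Take instead $B_a=0$, $\bar P_a(t)=t$ and $\Lambda>0$. The least cost of stopping at time $s$ is $\frac12(s+s^2/2)\Lambda$, which is strictly increasing.

## 6. Conclusions

Along any schedule for which the consistency equations are solvable, the finite and infinite population best response problems belong to one polynomial family of control problems of fixed dimension. The ε-Nash property follows from continuity within this family, and the rate follows from differentiability. Under $(S_j)$, the same completion of squares gives the optimal event times in the infinite population. Stopping problems that violate the noise condition, and timing deviations in the finite game, are not treated here.

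## Appendix A. Proofs of Lemmas 1 and 2

Let $S$ be a symmetric Lipschitz matrix function, and let mode $j$ be active between stopping times $\sigma\le\tau$. Itô's formula and completion of the square give

$$
\begin{aligned}
&\mathbb E\Big[\int_\sigma^\tau\big(\|x\|_P^2+\|u\|_R^2\big)dt+\|x(\tau-)\|^2_{S(\tau)}-\|x(\sigma)\|^2_{S(\sigma)}\Big]\\
&\qquad=\mathbb E\int_\sigma^\tau\Big(\|u+R^{-1}B^\top Sx\|_R^2+\|x\|^2_{\mathcal R^j(S)}+\operatorname{tr}(D^\top SD)\Big)dt .
\end{aligned}
\tag{A.1}
$$

The stochastic integral has mean zero because $\mathbb E\sup_t|x(t)|^2<\infty$ and $D$ is square integrable.

**Proof of Lemma 1.** Apply (A.1) with $S=\Pi^l$ on $[t_l,t_{l+1})$ and sum over $l\ge j$. By (3), the boundary terms at $t_{j+1},\dots,t_{L+1}$ combine to give the event costs and the terminal cost. This is (4). ∎

**Proof of Lemma 2.** Apply (A.1) with $S=Z^j$ on $[t_{j-1},\tau)$, and with $S=\Pi$ from $\tau$ onward. By the definition of $Z^j$, the boundary terms at $\tau$ give the event cost. Since $D^j=\Psi^jD^{j-1}$, the trace integrand before the event exceeds the one after it by $h^j$. Therefore

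$$
\begin{aligned}
2J^l(u,\tau)=\kappa&+\mathbb E\int_{t_{j-1}}^\tau\Big(\|u+R^{-1}B^\top Z^jx\|_R^2+\|x\|^2_{\mathcal H^j}+h^j\Big)dt\\
&+\mathbb E\int_\tau^T\|u+R^{-1}B^\top\Pi x\|_R^2\,dt,
\end{aligned}
\tag{A.2}
$$

where $\kappa$ depends neither on $\tau$ nor on the control after $t_{j-1}$.

Put $\sigma=\min(\tau,t_j)$ and define a strategy $(u',t_j)$, with state $x'$, as follows. It copies $u$ before $\sigma$, uses $-R^{-1}B^\top Z^jx'$ on $[\sigma,t_j)$, and uses $-R^{-1}B^\top\Pi x'$ afterwards. By (A.2),

$$
\begin{aligned}
2J^l(u,\tau)-2J^l(u',t_j)\ \ge\ &\mathbb E\int_\sigma^\tau\Big(\|u+R^{-1}B^\top Z^jx\|_R^2+\|x\|^2_{\mathcal H^j}+h^j\Big)dt\\
&-\mathbb E\int_\sigma^{t_j}\big(\|x'\|^2_{\mathcal H^j}+h^j\big)dt .
\end{aligned}
\tag{A.3}
$$

The interval $(\sigma,\tau)$ is empty or lies to the right of $t_j$, while $(\sigma,t_j)$ lies to its left. By $(S_j)$, the right side of (A.3) is nonnegative. Lemma 1 now gives

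$$
J^l(u,\tau)\ge J^l(u',t_j)\ge J^l(u^\circ,t_j).
$$

Suppose that equality holds, that $l=j-1$, and that the starting state has a density. Let $x^*$ evolve in mode $j-1$, under the feedback associated with $\Pi^{j-1}$ before $t_j$ and with $Z^j$ after $t_j$. Lemma 1 forces $u'=u^\circ$, and every term on the right of (A.3) must vanish. Thus $x'=x^*$ before $t_j$, $x=x^*$ before $\tau$, and $\|x^*\|^2_{\mathcal H^j}=0$ almost everywhere between $\tau$ and $t_j$.

Now $x^*(t)$ is an invertible linear image of the starting state plus an independent vector, so it has a density. For $t\ne t_j$ the quadratic form $\mathcal H^j(t)$ is nonzero, and its zero set is Lebesgue null. By Fubini's theorem, $\|x^*\|^2_{\mathcal H^j}\ne0$ for almost every $(t,\omega)$. Hence $\tau=t_j$ almost surely. ∎

## Appendix B. Proof of Theorem 3

The optimality in (i) is Lemma 1, and (iii) is Lemma 2, each applied to the extended problems. It remains to prove (ii) and the convergence in (i).

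We use the following standard fact.

*Let $f(t,Y,\theta)$ be polynomial in $(Y,\theta)$, with coefficients integrable on a compact interval. Suppose that $\dot Y=f(t,Y,\theta)$ has a solution on the whole interval for some endpoint value and some $\theta$. Then it has one for all nearby data, and the solution depends smoothly on those data in the uniform norm.*

This is the implicit function theorem applied to the integral equation. Its derivative in $Y$ is invertible because linear differential equations with integrable coefficients are uniquely solvable. Applied interval by interval, the fact extends to equations with finitely many polynomial jump conditions at fixed times.

**Step 1: Exact reduction to fixed dimension.** Fix an agent $i$, major or minor, and let all the others use (8). Write $\mathbb A,\mathbb B,\mathbb D,R,\Pi$ for the matrices of its extended problem, and $W$ for the noise of that problem, namely $w_0$ or $(w_i,w_0)$. Assume $N_a,N_b\ge2$ and set

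$$
\theta=(\theta_a,\theta_b,\delta)=\Big(\frac1{N_a},\ \frac1{N_b},\ \frac{N_a}N-\pi_a\Big),\qquad
\rho_k=\theta_k\mathbf 1_{\{i\in\mathcal I_k\}},\qquad \nu_k=\theta_k(1-\rho_k).
$$

For the types present, define

$$
y_k=\frac1{N_k}\sum_{p\in\mathcal I_k\setminus\{i\}}(x_p-\bar x_k),\qquad
\xi=x^{(N_t)}-\sum_{k\in\mathcal K_j}\pi_k^j\bar x_k,\qquad X=(z_i,y).
$$

Then

$$
x^{(N_k)}=\bar x_k+y_k+\rho_k(x_i-\bar x_k),
\tag{B.1}
$$

and $\pi^{N,j}-\pi^j$ is either $(\delta,-\delta)$ or zero. So $\xi$, $r_i$ and $\hat z_i$ are linear in $X$, with coefficients polynomial in $\theta$.

For $p\in\mathcal I_k\setminus\{i\}$, subtract (7) from (5). By (8) and (9),

$$
d(x_p-\bar x_k)=\big[(A_k-M_k\Pi_{k,11})(x_p-\bar x_k)+F_k\xi\big]dt+D_kdw_p .
$$

Sum over $p$ and divide by $N_k$. Together with the equation for $z_i$, this gives, for every $u_i\in\mathcal U$,

$$
\begin{aligned}
dz_i&=(\mathbb Az_i+\mathbb Bu_i+\mathbb F\xi)\,dt+\mathbb D\,dW,\\
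dy_k&=\big[(A_k-M_k\Pi_{k,11})y_k+(1-\rho_k)F_k\xi\big]dt+\sqrt{\nu_k}\,D_k\,d\beta_k .
\end{aligned}
\tag{B.2}
$$

Here $\mathbb F$ is the block column $(F_0;0)$ for the major agent, and $(F_k;F_0;0)$ for an agent of type $k$. The process $\beta_k$ is the normalized sum of the $w_p$, so $W,\beta_a,\beta_b$ are independent standard Wiener processes. The jump maps delete $y_k$ together with $\bar x_k$, and delete all of $X$ when agent $i$ stops. By Assumption 2,

$$
\mathbb E\,X(0)X(0)^\top=\operatorname{diag}\big(\mathbb E\,z_i(0)z_i(0)^\top,\ \nu_a\Lambda,\ \nu_b\Lambda\big).
$$

Thus agent $i$'s finite population problem is exactly a problem of the form (1)–(2), with a state $X$ of dimension at most $6n$. Its drift matrix, cost weights, noise covariance and initial second moment are polynomials in $\theta$. We now regard $\theta$ as a free parameter.

**Step 2: The point $\theta=0$.** At $\theta=0$ we have $\xi=\sum_k\pi_k^jy_k$. Hence $y$ satisfies a homogeneous linear equation with no noise and with $y(0)=0$, so $y\equiv0$.

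In the coordinates $(z_i,y)$, the drift and control matrices have the form

$$
\begin{bmatrix}\mathbb A&*\\0&*\end{bmatrix},\qquad\begin{bmatrix}\mathbb B\\0\end{bmatrix}.
$$

By (B.1), the upper left blocks of the cost weights are the weights of the extended problem. Consequently, the Riccati equation (3) for $X$, with unknown $S$, is triangular:

- The equation for $S_{11}$ is that of the extended problem, so it is solved by $S_{11}=\Pi$.
- Given $S_{11}$, the equation for $S_{12}=S_{21}^\top$ is linear.
- Given these blocks, the equation for $S_{22}$ is linear.

It therefore has a solution on the whole horizon. By the standard fact, it has a solution $S_\theta$ for all $\theta$ near $0$, and $S_\theta$ is smooth in $\theta$.

**Step 3: The gain from deviating.** Let agent $i$ use $u_i^\circ$, and put $\Sigma_\theta=\mathbb E\,XX^\top$. Write $A_\theta^\circ$ for the closed-loop drift matrix of (B.2) and $V_\theta$ for its noise covariance. Then

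$$
\dot\Sigma_\theta=A_\theta^\circ\Sigma_\theta+\Sigma_\theta(A_\theta^\circ)^\top+V_\theta ,
$$

with the appropriate rows and columns deleted at events. This linear equation defines $\Sigma_\theta$ for all $\theta$, and $\Sigma_\theta$ is smooth in $\theta$.

By Step 2, only the upper left block of $\Sigma_0$ can be nonzero. For $i=0$ we have $y_k=x^{(N_k)}-\bar x_k$, and $\theta\to0$ by Assumption 3. Continuity of $\Sigma_\theta$ thus gives the convergence in (i).

Now apply Lemma 1 to (B.2). For large $N$, the difference in (10) equals

$$
\Gamma(\theta)=\tfrac12\int_{t_j}^T\operatorname{tr}\big(K_\theta^\top RK_\theta\Sigma_\theta\big)\,dt,\qquad
K_\theta=R^{-1}\mathbb B^\top\big[\,S_{\theta,11}-\Pi,\ \ S_{\theta,12}\,\big].
$$

The function $\Gamma$ is smooth near $0$. At $\theta=0$, the matrix $K_0$ acts only on $y$, which vanishes. Hence $\Gamma(0)=0$, and the ε-Nash property follows by continuity.

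For the rate, consider the line $\theta=(0,0,\delta)$. On it, $\Sigma_\theta$ is the second moment of a solution of (B.2), so $\Gamma\ge0$ for small $\delta$ of either sign. It follows that $\partial_\delta\Gamma(0)=0$. Taylor's formula gives

$$
\Gamma(\theta)\le c\,\big(|\theta_a|+|\theta_b|+\delta^2\big)
$$

near $0$. There are three kinds of agent and at most four discrete states, so only finitely many functions $\Gamma$ occur. One choice of $c$ and $N_0$ serves for all of them, which proves (10). ∎
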